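# From Pole Geometry to Exact Generalization Rates for State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization of a state space model (SSM) should depend on how its memory interacts with the temporal dependence of the data. We determine this interaction for linear SSMs on stationary sequences. Put two poles in one *cell* if their frequency responses are nearly proportional on the spectrum of the data, and let $N$ cells cover the admissible poles. For Gaussian data with a regular spectrum, the minimax excess risk of $m$ modes from $n$ sequences is $(2+o(1))\sigma^2m\log(N/m)/n$. The upper bound holds for every spectrum. At sequence length $T$, the count $N$ has order $\log T$ for real poles, $T$ for complex poles, and $T^\alpha$ for complex poles on a spectrum of dimension $\alpha$. We also give two regularizers. The first penalizes the logarithm of the quality factor of each pole. The second is convex and learns $m$ modes in polynomial time from $m$ times a polylogarithmic number of sequences, under any stationary Gaussian covariance.

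## 1 Introduction

SSMs such as S4 and its diagonal variants (Gu et al., 2022a,b) process a sequence through a linear system $h'=Ah+Bx$. The eigenvalues of $A$, called *poles*, set the time scales and frequencies that the model remembers. Long memory pushes the poles towards the imaginary axis, which makes approximation and optimization harder (Li et al., 2022). Its price in samples is less well understood.

Liu and Li (2024) proposed that this price is set jointly by the memory of the model and the temporal dependence of the data. For a kernel $\rho_\theta$ and inputs with mean $\mu$ and covariance $K$, they bounded the generalization gap through
$$\tau(\theta)=\Big(\int_0^T|\rho_\theta(T-s)|\sqrt{K(s,s)}\,ds+\Big|\int_0^T\rho_\theta(T-s)\mu(s)\,ds\Big|\Big)^2,$$
and they used $\tau$ for initialization and regularization. However, $\tau$ sees only the diagonal of $K$. It cannot tell a rapidly decorrelating input from one that is constant in time, and it comes with no lower bound. This leaves open which joint property of model and data governs generalization, what long memory costs, and which regularizer attains that cost.

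We answer these questions for linear SSMs on inputs with stationary covariance. Our contributions are the following.

- **A norm-free generalization bound** (Theorem 1). A pole $\lambda$ costs $\log(|\lambda|/|\Re\lambda|)$ plus an iterated logarithm of its time scale. No parameter norm, sequence length or mixing time appears, and the input features may be dependent.
- **The exact minimax risk** (Theorem 2 and Corollary 1). This is our main result. It identifies a count $N$, determined jointly by the poles and the spectrum, and gives the risk with its leading constant. For fixed $m$, each real mode costs $2\log\log T$ and each complex mode costs $2\log T$, in units of $\sigma^2/n$.
- **Regularizers with guarantees** (Proposition 1 and Theorem 3). A penalty on $A$ adapts to the unknown poles. A convex penalty comes within a logarithmic factor of the complex-pole rate for every Toeplitz covariance. In the same convex setting, penalizing $\tau$ needs a number of samples linear in the sequence length.

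## 2 Related Works

**Generalization of recurrent models.** Dasgupta and Sontag (1996) showed that the VC dimension of linear recurrences is roughly the order times the logarithm of the length. Norm-based and stability-based bounds include those of Chen et al. (2020), Liu and Li (2024), Rácz et al. (2024) and Petreczky et al. (2026). Several are independent of the length, but they depend on gains or stability constants. Xodarev (2026) obtains the minimax exponent for signature classes attached to selective SSMs. We constrain only the poles and obtain the leading constant.

**Memory and temporal structure.** Li et al. (2022) and Song (2026) study the approximation cost of long memory. Ran-Milo et al. (2024) show that complex poles are more expressive than real ones; we compute their statistical price. Lee (2022) identifies linear systems from white inputs with logarithmic dependence on the memory. Ostrovskii (2024) denoises solutions of an unknown recurrence at the sparse rate, up to logarithmic factors. The divergence of likelihood ratios as a redundant pole approaches the stability boundary is classical for ARMA models (Hannan, 1982; Veres, 1987), and it is the one-pole antecedent of our iterated logarithm.

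**Convex regularization.** Hankel nuclear norm minimization recovers $m$ modes of length $L$ from $O(m\log^2L)$ Gaussian measurements with independent, suitably scaled coordinates (Cai et al., 2016). For correlated designs, Kelner et al. (2021) precondition the Lasso with a wavelet-like square root of the covariance, assuming a dependency graph of small treewidth. We follow their strategy in the frequency domain, using the multiwavelets of Alpert (1993) in weighted form (Rahm et al., 2021). This covers all stationary covariances.

## 3 Preliminaries

We write $a\lesssim b$ if $a/b$ is at most an absolute constant.

### 3.1 Introduction to SSMs

An SSM of order $m$ has parameters $\theta=(C,A,B)$ with $A\in\mathbb C^{m\times m}$, $B\in\mathbb C^{m\times d}$ and $C\in\mathbb C^{1\times m}$. It is *stable* if its poles lie in $\mathbb H=\{\Re\lambda<0\}$. Starting from $h(0)=0$, it maps an input $x:[0,T]\to\mathbb R^d$ to
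$$\Re\,Ch(T)=\langle\rho_\theta,x\rangle:=\int_0^T\rho_\theta(s)x(T-s)\,ds,\qquad \rho_\theta(s)=\Re(Ce^{As}B).$$
Given $n$ independent copies $(x_i,y_i)$ of $(x,y)$, the population and empirical risks are
$$R_x(\theta)=\mathbb E(\langle\rho_\theta,x\rangle-y)^2,\qquad R_n(\theta)=\frac1n\sum_i(\langle\rho_\theta,x_i\rangle-y_i)^2.$$

The mean $\mu(t)$ is arbitrary, and the covariance is stationary: $K(s,t)=\int e^{i\omega(s-t)}\nu(d\omega)$ for a positive semidefinite matrix measure $\nu$. We require only $\int(1+\omega^2)^{-1}\operatorname{tr}\nu(d\omega)<\infty$, so white and fractional noise are included. The *spectrum* $S=\operatorname{supp}\operatorname{tr}\nu$ is symmetric about zero. With $F_\rho(\omega)=\int_0^T\rho(s)e^{-i\omega s}ds$,
$$\|\rho\|_K^2:=\operatorname{Var}\langle\rho,x\rangle=\int F_\rho(\omega)\,\nu(d\omega)\,F_\rho(\omega)^*.\tag{1}$$

### 3.2 Motivation: a sparse regression model

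In regression on $m$ unknown features out of $N\gg m$ independent Gaussian ones, the minimax risk is asymptotically $2\sigma^2m\log(N/m)/n$ (Donoho et al., 1992; Guo et al., 2024). An SSM also selects $m$ features, but from a continuum. These features are arbitrarily correlated, and nearby ones can cancel to any order, so placing a grid on the parameters loses condition numbers.

Formula (1) suggests a remedy. A small *relative* change of $F_\rho$ on $S$ is a small relative change of the output, whatever $\nu$ is. For $z\in\mathbb H$ we therefore define the *cell*
$$\mathcal C(z)=\Big\{\lambda\in\mathbb H:\ \sup_{\omega\in S}\Big|c\,\frac{i\omega-\lambda}{i\omega-z}-1\Big|\le\frac12\ \text{ for some }c\in\mathbb C\Big\}.$$
Let $N(\Lambda)$ be the least number of cells that cover $\Lambda\subset\mathbb H$. Put $a(z)=\operatorname{dist}(z,iS)\ge|\Re z|$. Taking $c=1$ gives
$$\{\lambda\in\mathbb H:|\lambda-z|\le a(z)/2\}\subset\mathcal C(z).\tag{2}$$

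If $S=\mathbb R$, testing at $\omega=\Im z$, $\Im\lambda$ and $\infty$ shows that cells have bounded diameter in the hyperbolic metric $|d\lambda|/|\Re\lambda|$. Then $N(\Lambda)$ is comparable to the hyperbolic area of the unit neighborhood of $\Lambda$. Gaps in the spectrum enlarge the cells and reduce $N$.

## 4 Main results

Section 4.1 gives the generalization bound, Section 4.2 the exact minimax risk, and Section 4.3 the two regularizers.

### 4.1 A norm-free generalization bound

**Assumption 1.** Every random variable $f=\langle\rho,x\rangle+ty$, with $\rho$ smooth and $t\in\mathbb R$, satisfies $\|f\|_{\psi_2}\le\kappa\|f\|_{L^2}$.

Define the cost of a pole, and of a matrix with eigenvalues $\lambda_1,\dots,\lambda_m$, by
$$\phi(\lambda)=1+\log\frac{|\lambda|}{|\Re\lambda|}+\log\big(1+\big|\log|\lambda|\big|\big),\qquad\Phi(A)=\sum_j\phi(\lambda_j).$$
The ratio $|\lambda|/|\Re\lambda|$ is twice the quality factor of the mode.

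**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, every stable SSM $\theta$ of every order $m$ satisfies*
$$\Big|\sqrt{R_n(\theta)}-\sqrt{R_x(\theta)}\Big|\lesssim\kappa^2\sqrt{R_x(\theta)}\,\sqrt{\frac{md+\Phi(A)+\log(1/\delta)}{n}}.$$

The proof is in Appendices A and B.

**Proof sketch.** Fix a cell for each pole. Moving the poles inside their cells can change the denominator of $F_\rho$ by a factor exponential in $m$. However, the logarithm of this factor is 1-Lipschitz in a reparametrized frequency of total length $O(m)$. Such functions have entropy $O(m)$, and the numerator is linear. So each assignment of cells behaves like a linear model of dimension $O(md)$, and only the choice of cells remains to be paid for.

**Discussions of Assumption 1.** The constant $\kappa$ is absolute when $(x,y)$ is jointly Gaussian. It is also absolute when $x$ is centered Gaussian and $y$ is any label in $\{\pm1\}$, because the part of $y$ orthogonal to the inputs has squared norm at least $1-2/\pi$.

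Stationarity cannot be dropped. Take any number of kernels $e^{-a_js}$ with distinct $a_j\in[1,2]$. A Gaussian combination of their biorthogonal functions makes their outputs independent. With enough of them, a single mode of bounded cost nearly interpolates $n$ random labels.

**Comparison to previous bounds.** Theorem 1 needs no bound on $\tau(\theta)$, on $B$ and $C$, or on the conditioning of $A$. It allows arbitrary dependence between features, which Liu and Li (2024) left open. A change of time unit affects only the iterated logarithm in $\phi$.

### 4.2 The cell count as an exact minimax law

Now let $d=1$, let $x$ be centered Gaussian, and let
$$y=\langle\rho_*,x\rangle+\sigma\xi,\qquad \sigma>0,\quad \xi\sim\mathcal N(0,1)\text{ independent of }x.\tag{3}$$
The excess risk of a kernel $\hat\rho$ is then $\|\hat\rho-\rho_*\|_K^2$. Let $\mathcal F_m(\Lambda)$ be the set of kernels of order $m$ with poles in $\Lambda\neq\emptyset$, and define
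$$\mathcal M_n=\frac n{\sigma^2}\,\inf_{\hat\rho}\sup_{\rho_*\in\mathcal F_m(\Lambda)}\mathbb E\|\hat\rho-\rho_*\|_K^2.$$
Estimators may depend on $K$ and $\sigma$, and they take values in the Hilbert space generated by $\|\cdot\|_K$.

For the lower bound, let $p_\lambda$ be the law of $|\omega|$ under the probability measure proportional to $|i\omega-\lambda|^{-2}\nu(d\omega)$. It describes the frequencies present in the output of the mode $\lambda$.

**Assumption 2.** We have $\nu\ne0$ and $\Lambda\subset\{\Re\lambda\le-1/T,\ \Im\lambda\ge0\}$. For each $\eta>0$ there is $\Gamma=\Gamma(\eta)\ge1$ such that, for all $\lambda\in\Lambda$:

1. $p_\lambda\{u:|u-\Im\lambda|>\Gamma a(\lambda)\}\le\eta$;
2. $p_\lambda(I)\le\eta$ for every interval $I$ of length at most $a(\lambda)/\Gamma$.

**Theorem 2.** *Let $N=N(\Lambda)<\infty$, $H=m\log(e+N/m)$ and $\varepsilon\in(0,1)$.*

*(a) There is $c_\varepsilon$, depending only on $\varepsilon$, such that for every $\nu$ and $T$ and all $n\ge c_\varepsilon H$,*
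$$\mathcal M_n\le(2+\varepsilon)H+c_\varepsilon m.$$

*(b) Under Assumption 2 there is $c'_\varepsilon$, depending only on $\varepsilon$ and $\Gamma(\cdot)$, such that for all $n\ge H$,*
$$\mathcal M_n\ge\max\{m,\ (2-\varepsilon)H-c'_\varepsilon m\}.$$

For a fixed function $\Gamma(\cdot)$, it follows that $\mathcal M_n\asymp H$ for all $m$ and $N$ once $n/H$ exceeds an absolute constant. Moreover,
$$\mathcal M_n=(2+o(1))\,m\log(N/m)\qquad\text{as }N/m\to\infty\text{ and }n/H\to\infty.$$
The proof is in Appendix C.

**Proof sketch.** The class is a union of at most $e^{H+m}$ pieces of dimension $O(m)$. The identity between mutual information and mean square error shows that not knowing the piece costs about twice the logarithm of their number. Conversely, a tree argument shows that a constant fraction of the cells have outputs on essentially disjoint sets of frequencies. We hide $m$ of these modes just below the detection threshold.

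**Discussions of Assumption 2.** The two conditions say that a mode at distance $a$ from the spectrum has an output of bandwidth about $a$. The margin $1/T$ says that the memory does not exceed the sequence length. The restriction $\Im\lambda\ge0$ loses nothing, since conjugate poles give the same kernels. If $\nu$ has a bounded density that is bounded below on $[-W,W]$, one function $\Gamma$ works for all such regions inside $\{|\lambda|\le W\}$ (Appendix D). This covers Ornstein–Uhlenbeck inputs and the Gaussian covariance used in the experiments of Liu and Li.

For the two standard parameterizations, put
$$\Lambda_{\mathbb R}=[-W,-1/T],\qquad\Lambda_{\mathbb C}=\{|\lambda|\le W,\ \Re\lambda\le-1/T,\ \Im\lambda\ge0\}.$$

**Corollary 1.** *Fix $W$ and $\nu$, and let $T\to\infty$. In each row below, $\mathcal M_n=(2+o(1))\,m\log(N_T/m)$ whenever $m=o(N_T)$ and $m\log(N_T/m)=o(n)$.*

| Poles | Spectral measure $\nu$ | $N_T$ |
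|---|---|---|
| $\Lambda_{\mathbb R}$ | bounded density that is bounded below on $[-W,W]$; or density $\lvert\omega\rvert^\beta$ with $-1<\beta<1$ | $\log T$ |
| $\Lambda_{\mathbb C}$ | any measure with a nonzero absolutely continuous part on $[0,W]$ | $T$ |
| $\Lambda_{\mathbb C}$ | $S\subset(-W,W)$ and $\nu[\omega-t,\omega+t]\asymp t^\alpha$ for $\omega\in S$, $0<t\le2W$, where $0<\alpha<1$ | $T^\alpha$ |

*If $\nu$ has density $(1+\omega^2)^{-k}$ with $k\ge0$, the first two rows remain true when $\Re\lambda\le-1/T$ is relaxed to $\Re\lambda\le0$.*

White, Markov and long-memory inputs thus have the same leading risk, including the constant. Under Assumption 2, temporal dependence enters the leading term only through the set of frequencies present. Their relative strengths do not affect it.

### 4.3 Generalization analysis as a regularization method

The matrix $A$ is usually exempt from weight decay. Theorem 1 supplies a penalty for it.

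**Proposition 1.** *There is an absolute constant $c_1$ with the following property. In model (3), let $\rho_*=\rho_{\theta_*}$ be stable, with $\Phi(A_*)+\log(1/\delta)\le n/c_1$. With probability at least $1-\delta$, every stable $\theta$ of any order with*
$$\Phi(A)\le\frac n{c_1},\qquad R_n(\theta)+\frac{c_1\sigma^2}n\Phi(A)\le R_n(\theta_*)+\frac{c_1\sigma^2}n\Phi(A_*)$$
*satisfies $\|\rho_\theta-\rho_*\|_K^2\lesssim\sigma^2(\Phi(A_*)+\log(1/\delta))/n$.*

The proof is in Appendix B. This objective is not convex, so we next construct one that is.

**A convex regularizer.** We work in discrete time. Let $x\sim\mathcal N(0,K)$ in $\mathbb R^L$, where $L\ge2$ and $K$ is any positive semidefinite Toeplitz matrix with $K_{00}\le1$. Let $\rho_{*,t}=\Re(CA^tB)$, where $A$ has order $m$ and spectral radius less than one. Suppose that $\sum_{t\ge0}|\rho_{*,t}|\le b$ for some $b\ge1$. The label is $y=\sum_{t<L}\rho_{*,t}x_t+\sigma\xi$.

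Fix $\varepsilon,\delta\in(0,1/2)$ and put $r=\lceil c_0\log(Lb/(\varepsilon\delta))\rceil$, with $c_0$ a large absolute constant. Take a real Toeplitz matrix $K'$ such that
$$K\preceq K'\preceq9\big(K+(\varepsilon/b)^2I\big).\tag{4}$$
The regularizer is built in three steps.

1. By Carathéodory's theorem, write $K'_{st}=\sum_{j=1}^pw_je^{i\omega_j(s-t)}$ with $p\le L$, $w_j>0$ and $\omega_j\in[0,2\pi)$. Put $(U\rho)_j=\sqrt{w_j}\sum_{t<L}\rho_te^{i\omega_jt}$, so that $|U\rho|^2=\rho^\top K'\rho$.
2. Bisect $[0,2\pi)$ repeatedly until the intervals have length at most $1/L$. For each interval $I$ at each level, let $V_I\subset\mathbb C^p$ consist of the vectors
$$\Big(\sqrt{w_j}\,1_I(\omega_j)\big(P(\omega_j)+e^{iL\omega_j}Q(\omega_j)\big)\Big)_j$$
with $P,Q$ polynomials of degree less than $r$.
3. Split $\mathbb C^p$ into orthogonal *blocks*. These are $V_{[0,2\pi)}$, the spaces $(V_{I'}\oplus V_{I''})\ominus V_I$ for each $I$ with halves $I',I''$, and lines spanning what remains. With $P_k$ the projections onto the blocks, set $\Omega(\rho)=\sum_k|P_kU\rho|$.

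For a large absolute constant $c_2$, define
$$\hat\rho\in\operatorname*{argmin}_{\rho\in\mathbb R^L,\ |\rho|\le b}\ \frac1n\sum_i(\rho\cdot x_i-y_i)^2+\gamma\,\Omega(\rho),\qquad\gamma=c_2\sigma\sqrt{r/n}.\tag{5}$$

**Theorem 3.** *There is an absolute constant $c_3$ such that, if $n\ge c_3mr\log L$, then with probability at least $1-\delta$,*
$$\|\hat\rho-\rho_*\|_K^2\lesssim\frac{\sigma^2mr\log L}{n}+\varepsilon^2.$$
*If $K$ is unknown, a semidefinite program finds a matrix $K'$ satisfying (4), with probability at least $1-\delta$, from $O(r^3)$ further unlabelled sequences of length $2L$.*

The proof is in Appendix E. The method does not need to know $m$. It runs in polynomial time, with the usual convention that eigenvalue problems and conic programs are solved exactly. Its output is a convolution kernel, which need not have order $m$.

**Proof sketch.** At each level, all but $O(m)$ intervals are far from the poles. On those intervals the frequency response is exponentially close to an element of $V_I$. The approximation is uniform, so it survives arbitrary weights $w_j$. Hence $U$ whitens the data while keeping every low-order kernel block sparse.

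**Comparison to previous regularizers.** If $b/(\varepsilon\delta)$ is polynomial in $L$, then $O(m\log^2L)$ labels suffice. This matches Cai et al. (2016), now for every stationary covariance. For general covariances, a change of basis shows that the problem contains sparse regression with arbitrary Gaussian design, for which no comparable efficient guarantee is known (Kelner et al., 2021).

By contrast, for $K=I$ and $\mu=0$ the measure $\tau$ equals $\|\rho\|_1^2$. An SSM of order $L$ realizes every kernel in $\mathbb R^L$, and minimizing $R_n+\gamma\tau$ over it gives a Lasso solution. Almost surely, for every $\gamma>0$, this solution has at most $n$ nonzero entries (Tibshirani, 2013). The one-mode target $\rho_{*,t}=(1-1/L)^t$ has all $L$ entries in $[1/e,1]$. So the relative squared error is at least $1/(2e^2)$ whenever $n\le L/2$.

## 5 Discussions

On stationary data, a linear SSM generalizes like a choice of $m$ features out of $N$, where $N$ counts the poles that the spectrum can tell apart. Slow decay alone costs only an iterated logarithm. Sharp frequency selectivity costs a full logarithm.

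Several questions remain. The estimator attaining the constant 2 comes from a minimax argument and is not efficient, while (5) loses a logarithmic factor. For general singular spectra that violate Assumption 2, we prove only the upper bound. A stack of linear layers is again an SSM and is covered by Theorem 1, but nonlinear and selective layers are not covered. We have not tested the regularizers experimentally.

## A Useful lemmas

All quantities below are continuous in $\theta$. Suprema may therefore be taken over countable dense sets, and it suffices to bound them uniformly over finite sets. We write $\|f\|_n$ for the root mean square of $f$ over the sample. The Gaussian width of a subset $\mathcal U$ of a Hilbert space is $w(\mathcal U)=\mathbb E\sup_{f\in\mathcal U}|g(f)|$, where $g$ is the isonormal process.

**Lemma 1** (Liaw et al., 2017). *Let $\mathcal U$ lie in the $L^2$ unit ball of a linear space of random variables on which $\|f\|_{\psi_2}\le\kappa\|f\|_{L^2}$. With probability at least $1-2e^{-t}$,*
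$$\sup_{f\in\mathcal U}\big|\|f\|_n-\|f\|_{L^2}\big|\lesssim\kappa^2\,\frac{w(\mathcal U)+\sqrt t}{\sqrt n}.$$

Say that a cone of kernels has *dimension at most* $D\ge1$ if, for each $\varepsilon\in(0,1]$, its $\|\cdot\|_K$ unit ball is covered by $(2/\varepsilon)^D$ sets of diameter at most $\varepsilon$. By Dudley's inequality, this ball then has width $\lesssim\sqrt D$.

For $\mathbf z\in\mathbb H^m$, let $\mathcal F(\mathbf z)$ be the cone of kernels of order $m$ whose poles can be ordered so that $\lambda_j\in\mathcal C(z_j)$. Block diagonal matrices show that
$$\mathcal F(\mathbf z)-\mathcal F(\mathbf z')\subset\mathcal F(\mathbf z,\mathbf z').\tag{6}$$

**Lemma 2.** *For every $\nu$, $T$ and $\mathbf z\in\mathbb H^m$, the cone $\mathcal F(\mathbf z)$ has dimension $\lesssim md$.*

*Proof.* **Step 1: numerator and denominator.** Put $\lambda_{m+j}=\bar\lambda_j$ and $z_{m+j}=\bar z_j$. Since $S=-S$, we have $\lambda_j\in\mathcal C(z_j)$ for all $j\le2m$. The identity
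$$\int_0^Te^{(A-i\omega)s}ds=(i\omega-A)^{-1}(I-e^{-i\omega T}e^{AT})$$
and Cramer's rule give $F_\rho=E/\prod_{j\le2m}(i\omega-\lambda_j)$. Each entry of $E$ has the form $P(\omega)+e^{-i\omega T}Q(\omega)$ with $\deg P,\deg Q<2m$. So $E$ lies in a fixed space $V$ of complex dimension at most $4md$.

Choose $c_j$ so that $g_j(\omega)=c_j(i\omega-\lambda_j)/(i\omega-z_j)$ maps $S$ into the disc $|g-1|\le1/2$. Put $\chi=\sum_j\log g_j$, using the principal branch. On $S$,
$$F_\rho=e^{-\chi}E'/Q_0,\qquad E'\in V,\qquad Q_0=\prod_{j\le2m}(i\omega-z_j).\tag{7}$$
Any constant can be subtracted from $\chi$ and absorbed into $E'$.

**Step 2: entropy of $\chi$.** If $|S|\le1$, we can take $\chi=0$. Otherwise put $\zeta_j(\omega)=1/(i\omega-z_j)$ and $\Delta_j=\operatorname{diam}\zeta_j(S)$. The function $g_j$ is affine in $\zeta_j$, and its slope has modulus at most $1/\Delta_j$ because $\operatorname{diam}g_j(S)\le1$. The logarithm is 2-Lipschitz on the disc, so for $\omega,\omega'\in S$,
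$$|\log g_j(\omega)-\log g_j(\omega')|\le2|\zeta_j(\omega)-\zeta_j(\omega')|/\Delta_j.$$

As $\omega$ increases, $\zeta_j$ runs once around a circle. Thus any increasing finite sequence in $S$ maps to consecutive vertices of a convex polygon of diameter at most $\Delta_j$. Its perimeter is at most $\pi\Delta_j$.

Let $v(\omega)$ be the sum over $j$ of the variation of $2\zeta_j/\Delta_j$ on $S\cap(-\infty,\omega]$. Then $v$ is nondecreasing, depends only on $\mathbf z$ and $S$, and satisfies
$$0\le v\le4\pi m,\qquad|\chi(\omega)-\chi(\omega')|\le|v(\omega)-v(\omega')|.$$

We now use the Kolmogorov–Tikhomirov count for Lipschitz functions. Cut the range of $v$ into intervals of length $\eta=1/200$. This cuts $S$ into $k\lesssim m$ nonempty consecutive pieces. Pick $\omega_1<\dots<\omega_k$, one in each, and normalize $\chi(\omega_1)=0$. Round each $\chi(\omega_l)/\eta$ to a Gaussian integer. The increments of the rounded sequence have moduli summing to $O(m)$, so only $e^{O(m)}$ sequences occur. Two functions with the same sequence differ by at most $4\eta=1/50$ on $S$.

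**Step 3: covering at one scale.** Fix a representative $\chi_0$ for a sequence. Suppose $\|\rho\|_K\le1$ and $\rho$ has this sequence. By (1) and (7), the function $e^{\chi-\chi_0}F_\rho$ is within $0.03$ of $F_\rho$ in $L^2(\nu)$ and lies in the linear space $e^{-\chi_0}V/Q_0$. The ball of radius $1.03$ in that space is covered by $e^{O(md)}$ sets of diameter $1/4$. Hence the unit ball of $\mathcal F(\mathbf z)$ is covered by $e^{O(md)}$ sets of diameter at most $1/2$.

**Step 4: all scales.** Take a subset of $\mathcal F(\mathbf z)$ of diameter at most $\varepsilon$, and subtract one of its points. By (6), the result lies in the $\varepsilon$-ball of $\mathcal F(\mathbf z,\mathbf z)$. Step 3, applied at order $2m$, covers it by $e^{O(md)}$ sets of diameter $\varepsilon/2$. Iterating proves the lemma. ∎

## B Proofs for Theorem 1 and Proposition 1

*Proof of Theorem 1.* Fix $\mathbf z\in\mathbb H^m$ and a finite subset of $\mathcal F(\mathbf z)$. Let $f_\rho=\langle\rho,x\rangle-y$, and let $\rho_1$ minimize $\|f_\rho\|_{L^2}$ over the subset. Then
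$$f_\rho=\langle\rho-\rho_1,x-\mu\rangle+\langle\rho-\rho_1,\mu\rangle+f_{\rho_1}.$$
The first two terms are orthogonal, and their sum has norm at most $2\|f_\rho\|_{L^2}$. After division by $\|f_\rho\|_{L^2}\neq0$, the first term comes from the ball of radius 2 in $\mathcal F(\mathbf z,\mathbf z)$. The other two lie in fixed segments of bounded length. By Lemma 2, the normalized residuals have width $\lesssim\sqrt{md}$. Residuals of norm zero vanish almost surely. So Lemma 1 gives, with probability at least $1-2e^{-t}$,
$$\big|\sqrt{R_n}-\sqrt{R_x}\big|\lesssim\kappa^2\sqrt{R_x\,(md+t)/n}\quad\text{on }\mathcal F(\mathbf z).\tag{8}$$

For $k,l\in\mathbb Z$ put
$$z_{k,l}=2^{k/2}(-1+il/2),\qquad u(z_{k,l})=1+2\log(2+|k|)+2\log(2+|l|).$$
Then $\sum_{k,l}e^{-u(z_{k,l})}\le1/2$. Given $\lambda\in\mathbb H$, choose $k$ with $|\Re\lambda|\le2^{k/2}<\sqrt2|\Re\lambda|$, and then the nearest $z_{k,l}$. We have $|\lambda-z_{k,l}|\le0.4\cdot2^{k/2}$, so $\lambda\in\mathcal C(z_{k,l})$ by (2). Also
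$$|l|\le1+\frac{2|\lambda|}{|\Re\lambda|},\qquad|k|\le1+3\big|\log|\lambda|\big|+3\log\frac{|\lambda|}{|\Re\lambda|},$$
and therefore $u(z_{k,l})\lesssim\phi(\lambda)$.

Apply (8) to every finite tuple of these centers, with $t=\log(2/\delta)+\sum_ju(z_j)$. The failure probabilities sum to at most $\delta\sum_{m\ge1}2^{-m}=\delta$. ∎

*Proof of Proposition 1.* The kernel $u=\rho_\theta-\rho_*$ has a realization of cost $\Phi(A)+\Phi(A_*)$. We may assume $\|u\|_K>0$. Put
$$\eta^2=\big(\Phi(A)+\Phi(A_*)+\log(2/\delta)\big)/n\le3/c_1.$$
Theorem 1 with label $0$ gives $\|u\|_n^2\ge\|u\|_K^2/2$ when $c_1$ is large. Next apply Theorem 1 with label $\xi$ to the two kernels $\pm u/\|u\|_K$, whose population risks both equal 2. Subtracting their empirical risks gives
$$\frac2n\Big|\sum_i\xi_i\langle u,x_i\rangle\Big|\le c\,\eta\|u\|_K$$
for an absolute constant $c$. The hypothesis on $\theta$ now yields
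$$\tfrac12\|u\|_K^2\le c\sigma\eta\|u\|_K+c_1\sigma^2\big(\Phi(A_*)-\Phi(A)\big)/n.$$
Use $c\sigma\eta\|u\|_K\le\frac14\|u\|_K^2+c^2\sigma^2\eta^2$. For $c_1\ge c^2$ the total coefficient of $\Phi(A)$ is nonpositive, and the claim follows. ∎

## C Proof for Theorem 2

The classes are cones, so we may take $\sigma=1$. We write $\|\cdot\|$ for $\|\cdot\|_K$.

### C.1 The upper bound

Cover $\Lambda$ by $N$ cells. Then $\mathcal F_m(\Lambda)$ lies in a union of $M=\binom{N+m-1}m$ cones $\mathcal F(\mathbf z)$, and $\log M\le H+m$. By (6) and Lemma 2, part (a) follows from the next lemma.

**Lemma 3.** *Let $\mathcal F=\bigcup_{J=1}^M\mathcal F_J$ be a union of cones such that each $\mathcal F_J-\mathcal F_{J'}$ has dimension at most $D$. If $n\ge c_\varepsilon(\log M+D)$, some estimator in model (3) satisfies*
$$n\,\mathbb E\|\hat\rho-\rho_*\|^2\le(2+\varepsilon)\log M+c_\varepsilon D\qquad\text{for all }\rho_*\in\mathcal F.$$

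*Proof.* We may assume $\varepsilon\le1/2$.

**Step 1: the design.** Let $\mathcal U$ be the unit sphere of $\mathcal F-\mathcal F$, and put $Z=\sup_{u\in\mathcal U}\|u\|_n^{-2}$. The set $\mathcal U$ has $\eta$-nets of size $M^2(2/\eta)^D$, so its width is $\lesssim\sqrt{\log M+D}$. By Lemma 1, $Z\to1$ in probability, uniformly over the classes, as $n/(\log M+D)\to\infty$.

We also need a tail bound. Let $n\ge20(\log M+D)$, and let $t$ be below a small absolute constant. By Dudley's inequality, the set
$$\{(u-u')/t^2:\ u,u'\in\mathcal U,\ \|u-u'\|\le t^2\}$$
has width $\lesssim\sqrt{n\log(1/t)}$. By Lemma 1, outside an event of probability $2t^n$, all such pairs satisfy $\|u-u'\|_n\le O(t^2\sqrt{\log(1/t)})\le t$.

Outside that event, $Z>t^{-2}$ forces $\|u'\|_n\le2t$ for some point $u'$ of a fixed $t^2$-net. For one point this has probability $\mathbb P(\chi_n^2\le4t^2n)\le(4t)^n$. Hence
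$$\mathbb P(Z>t^{-2})\le2t^n+M^2(2/t^2)^D(4t)^n\le t^{n/2}\le t^{10}.$$
So $Z^4$ is uniformly integrable, and $\mathbb EZ^4\le1+\varepsilon$ when $c_\varepsilon$ is large.

**Step 2: Bayes risk.** Draw $\rho$ from a finitely supported prior on $\mathcal F$, and let $J$ be the first index with $\rho\in\mathcal F_J$. Condition on the inputs $X=(x_i)_i$. Put $\vartheta=(\langle\rho,x_i\rangle)_i\in\mathbb R^n$ and $Y_t=\sqrt t\,\vartheta+\xi$. Let $e(t)$ and $e_0(t)$ be the minimum mean square errors for estimating $\vartheta$ from $Y_t$ and from $(Y_t,J)$, respectively.

The identity of Guo et al. (2005) states that $I(\vartheta;Y_1)=\frac12\int_0^1e(t)\,dt$. Applying it also conditionally on $J$ gives
$$\int_0^1(e-e_0)\,dt=2I(J;Y_1)\le2\log M.$$
Since $e\ge e_0$ and $e$ is nonincreasing,
$$(1-\varepsilon)\,e(1)\le2\log M+\int_\varepsilon^1e_0(t)\,dt.\tag{9}$$

Let $G_J$ be the supremum of $n^{-1/2}|\sum_i\xi_i\langle u,x_i\rangle|$ over the unit ball of $\mathcal F_J-\mathcal F_J$. Least squares over the part of the prior's support in $\mathcal F_J$ gives an estimate $\hat\vartheta$ with
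$$\sqrt t\,|\hat\vartheta-\vartheta|^2\le2\xi\cdot(\hat\vartheta-\vartheta)\le2G_J\sqrt Z\,|\hat\vartheta-\vartheta|.$$
Thus $e_0(t)\le4Z\,\mathbb E[G_J^2\mid X]/t$. Given $\xi$ and $J$ alone, $G_J$ is $|\xi|/\sqrt n$ times the supremum of an isonormal process over a set of width $\lesssim\sqrt D$. Gaussian concentration gives $\mathbb EG_J^4\lesssim D^2$.

Let $\rho'$ be an independent draw from the posterior, with fitted values $\vartheta'$. Given $X$, the Bayes risk multiplied by $n$ is
$$\tfrac n2\,\mathbb E[\|\rho-\rho'\|^2\mid X]\le\tfrac Z2\,\mathbb E[|\vartheta-\vartheta'|^2\mid X]=Z\,e(1).$$
Take expectations and use (9), Step 1 and Cauchy–Schwarz. Every such prior has Bayes risk at most $v/n$, where
$$v=\frac{2(1+\varepsilon)}{1-\varepsilon}\log M+O\big(D\log(1/\varepsilon)\big).$$

**Step 3: one estimator for all targets.** By the minimax theorem for finite parameter sets, each finite subset of $\mathcal F$ admits an estimator with risk at most $(v+1)/n$ on it.

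Let $P_\rho$ be the law of the sample, and regard estimators as elements of the Hilbert-valued space $L^2(P_0)$. Those with risk at most $(v+1)/n$ at both $0$ and $\rho$ form a bounded convex set. This set is closed by Fatou's lemma, since $P_\rho\ll P_0$, so it is weakly compact. These sets have the finite intersection property as $\rho$ varies, so they have a common element. Rescaling $\varepsilon$ finishes the proof. ∎

### C.2 The lower bound

Call poles $\lambda_1,\lambda_2,\dots$ *$\eta$-resolved* if there are disjoint Borel sets $E_j$ with $p_{\lambda_j}(E_j)\ge1-\eta$.

**Lemma 4.** *For each $\varepsilon\in(0,1)$ there are $\eta>0$ and $q_0$ with the following property. If $\Lambda$ contains $mq$ $\eta$-resolved poles with real parts at most $-1/T$, where $q\ge q_0$ is an integer and $n\ge\log q$, then $\mathcal M_n\ge(2-\varepsilon)m\log q$.*

*Proof.* The transform of $e^{\lambda_js}$ is
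$$G(\omega)=\frac{1-e^{(\lambda_j-i\omega)T}}{i\omega-\lambda_j}.$$
Its numerator has modulus between $1-1/e$ and $1+1/e$. So at most a fraction $5\eta$ of the measure $|G|^2\nu$ lies outside the symmetric set $\tilde E_j=\{|\omega|\in E_j\}$.

If $F_1,F_2$ are the transforms of the real and imaginary parts of $e^{\lambda_js}$, then
$$|G(\omega)|^2+|G(-\omega)|^2=2|F_1(\omega)|^2+2|F_2(\omega)|^2.$$
Hence one of the two parts has positive norm and at most a fraction $5\eta$ of its energy outside $\tilde E_j$. Normalize it to a kernel $e_j$ of norm one. Let $u_j$ be the normalized restriction of $F_{e_j}$ to $\tilde E_j$. The $u_j$ are orthonormal in $L^2(\nu)$, and $\|F_{e_j}-u_j\|^2\le10\eta$.

Divide the indices into $m$ groups of size $q$. In group $k$, choose a uniform index $j_k$ and a uniform sign $s_k$, all independently. Put
$$\rho=\beta\sum_ks_ke_{j_k},\qquad\tilde F=\beta\sum_ks_ku_{j_k},\qquad n\beta^2=2h,\qquad h=(1-\varepsilon/4)\log q.$$
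Then $\rho\in\mathcal F_m(\Lambda)$. The random signs give $\mathbb E\|F_\rho-\tilde F\|^2\le10\eta m\beta^2$. By the triangle inequality, it suffices to show that the Bayes risk for $\tilde F$ is at least $(1-o(1))m\beta^2$ as $q\to\infty$, and then to take $\eta$ small.

By orthogonality, this Bayes risk is a sum over groups. The term of one group can only decrease if the other groups are revealed and subtracted from the labels. There are then $2q$ hypotheses. Let $\ell_i$ be their likelihood ratios against pure noise, $w_i=\ell_i/\sum_{i'}\ell_{i'}$ their posterior weights, and $i_*$ the true one. The term is at least
$$\beta^2\Big(1-\mathbb E\sum_iw_i^2\Big)=\beta^2(1-\mathbb Ew_{i_*}).$$

The variable $\log\ell_{i_*}$ has mean $h$ and variance $2h+2h^2/n\le4h$. So $\ell_{i_*}\le q^{1-\varepsilon/6}$ with probability $1-o(1)$. The average $\bar\ell=\sum_i\ell_i/(2q)$ is the density of the marginal law of the data against pure noise. Hence $\mathbb P(\bar\ell\le t)\le t$. Taking $t=q^{-\varepsilon/12}$ gives $w_{i_*}\le q^{-\varepsilon/12}$ with probability $1-o(1)$. Therefore $\mathbb Ew_{i_*}\to0$. ∎

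**Lemma 5.** *Under Assumption 2, $\Lambda$ contains at least $cN$ poles that are $2\eta$-resolved, where $c\in(0,1]$ depends only on $\Gamma=\Gamma(\eta)$.*

*Proof.* Consider the two dyadic grids
$$\{2^{-k}([0,1)+l+(-1)^kt):k,l\in\mathbb Z\},\qquad t\in\{0,1/3\}.$$
Each grid is nested. By the standard one-third trick, every interval lies in an interval of one of these grids that is at most six times as long. So each $\lambda\in\Lambda$ has a grid interval
$$I_\lambda\supset[\Im\lambda-\Gamma a(\lambda),\ \Im\lambda+\Gamma a(\lambda)],\qquad|I_\lambda|\le12\Gamma a(\lambda).$$

The poles with $I_\lambda=I$ lie in a square of side $|I|$ and satisfy $a(\lambda)\ge|I|/(12\Gamma)$. By (2), they are covered by $O(\Gamma^2)$ cells. Hence we can choose a finite family of $\gtrsim N/\Gamma^2$ poles with distinct intervals. Keep those from the most frequent grid and the most frequent residue of the level $k$ modulo $\lceil\log_2(12\Gamma^2)\rceil$.

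The remaining intervals form a forest under inclusion. At least half of its nodes have at most one child. For each such node $I_\lambda$, let $E_\lambda$ be $I_\lambda$ with its child removed, if there is one. These sets are pairwise disjoint. A child has length at most $|I_\lambda|/(12\Gamma^2)\le a(\lambda)/\Gamma$. So Assumption 2 gives $p_\lambda(E_\lambda)\ge1-2\eta$. ∎

*Proof of Theorem 2(b).* Take $\eta$ and $q_0$ from Lemma 4. Apply Lemma 5 with $\eta/2$, and put $q=\lfloor cN/m\rfloor$. If $q\ge q_0$, then $n\ge H\ge\log q$, and Lemma 4 gives
$$\mathcal M_n\ge(2-\varepsilon)m\log q\ge(2-\varepsilon)H-c'_\varepsilon m.$$
If $q<q_0$, then $H/m$ is bounded, and the last expression is negative for large $c'_\varepsilon$.

It remains to show $\mathcal M_n\ge m$. For $\lambda\in\Lambda$, the kernels $\Re(s^ke^{\lambda s})$ with $k<m$ span an $m$-dimensional subspace of $\mathcal F_m(\Lambda)$. Their transforms are entire, and $\nu$ has no atoms by Assumption 2. So $\|\cdot\|$ is a norm on this subspace. In an orthonormal basis, with design matrix $X$, the prior $\mathcal N(0,vI)$ has Bayes risk
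$$\mathbb E\operatorname{tr}(X^\top X+I/v)^{-1}\ge\frac m{n+1/v}$$
by Jensen's inequality. Let $v\to\infty$. ∎

## D Proof for Corollary 1

Constants here may depend on $\nu$ and $W$. By Theorem 2(a) and Lemma 4, it suffices to prove two facts. First, $N=O(N_T)$. Second, for each $\eta$ and all large $T$, there are at least $c_\eta N_T$ poles that are $\eta$-resolved.

**Counting cells.** We use (2) at each dyadic scale $t$ between $1/T$ and $O(W)$. The poles with $|\Re\lambda|\asymp t$ need $O(1)$ cells in $\Lambda_{\mathbb R}$ and $O(1/t)$ cells in $\Lambda_{\mathbb C}$. In the third row, $S$ is covered by $O(t^{-\alpha})$ intervals of length $t$, so the poles with $a(\lambda)\asymp t$ need $O(t^{-\alpha})$ cells. Summing over scales gives $N=O(N_T)$.

**First row.** Suppose the density is bounded, and bounded below on $[-W,W]$. For $|\lambda|\le W$ and $\Im\lambda\ge0$, we have $a=a(\lambda)=|\Re\lambda|$, and the normalizing constant of $p_\lambda$ is at least $c/a$. So $p_\lambda$ has density $O\big(a/(a^2+(u-\Im\lambda)^2)\big)$. This gives both conditions of Assumption 2, uniformly in $T$.

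For the density $|\omega|^\beta$ and real $\lambda$, the law $p_\lambda$ is a fixed continuous law dilated by $a$, so both conditions hold again. In either case $p_{-a}[a/\Gamma,\Gamma a]\ge1-2\eta$. A geometric sequence of real poles with ratio $2\Gamma^2$ is therefore $2\eta$-resolved.

**Second row.** Let $f$ be the density of the absolutely continuous part, and take $\lambda=-1/T+iv$. For almost every $v$, Fatou's theorem on Poisson integrals gives
$$T^{-1}\int|i\omega-\lambda|^{-2}\nu(d\omega)\to\pi f(v).$$
At Lebesgue points, the part of this expression with $|\omega-v|\le\Gamma/T$ has lower limit at least $2f(v)\arctan\Gamma$.

Choose $\Gamma$ with $(2/\pi)\arctan\Gamma>1-\eta$. For large $T$, the set of $v$ with $\lambda\in\Lambda_{\mathbb C}$ and $p_\lambda[v-\Gamma/T,v+\Gamma/T]\ge1-\eta$ then has measure bounded below. It contains $c_\eta T$ points that are $3\Gamma/T$-separated, and the corresponding poles are $\eta$-resolved.

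**Third row.** For $\lambda=-1/T+iv$ with $0\le v\in S$, the normalizing constant of $p_\lambda$ is at least $cT^{2-\alpha}$. A dyadic sum bounds the contribution of $|\omega-v|>\Gamma/T$ by $O((T/\Gamma)^{2-\alpha})$. Take $\Gamma$ large, and choose $c_\eta T^\alpha$ such points $v$ that are $3\Gamma/T$-separated.

**Removing the margin.** Let $\varphi_\pm$ be smooth, compactly supported, and equal to $e^{\pm s}$ on $[0,1]$. Multiplying $\rho$ by $e^{\pm s/T}$ convolves $F_\rho$ with $T\hat\varphi_\pm(T\,\cdot)/(2\pi)$. Since
$$1+(\omega+u)^2\le2(1+\omega^2)(1+u^2),$$
both convolutions are bounded on $L^2((1+\omega^2)^{-k}d\omega)$, uniformly in $T\ge1$.

So $\rho\mapsto e^{-s/T}\rho$ is a linear map of bounded distortion, and it moves all poles left by $1/T$. Pull back the cones $\mathcal F(\mathbf z)$ that cover the shifted class. Their differences still have dimension $O(m)$, so Lemma 3 gives the same upper bound. The lower bound follows by inclusion. ∎

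## E Proof for Theorem 3

There are at most $L$ nonzero blocks, each of real dimension at most $8r$. For a set $\mathcal S$ of blocks, let $\Omega_{\mathcal S}$ be the corresponding part of the sum $\Omega$.

**Lemma 6.** *There is a set $\mathcal S$ of $s\lesssim m\log L$ blocks, with $s\ge1$, such that $\Omega_{\mathcal S^c}(\rho_*)\le\varepsilon$.*

*Proof.* Write
$$F(z):=\sum_{t<L}\rho_{*,t}z^t=G_0(z)-z^LG_L(z),\qquad G_k(z)=\sum_{t\ge0}\rho_{*,t+k}z^t.$$
Let $\lambda_1,\dots,\lambda_{2m}$ be the eigenvalues of $A$ and their conjugates. Each $G_k$ equals $P(z)/\prod_j(1-\lambda_jz)$ with $\deg P<2m$, and $|G_k|\le b$ on the closed unit disc. Apply the maximum principle to $P/\prod_j(z-\bar\lambda_j)$ outside the disc. For $|z|\ge1$ it gives
$$|G_k(z)|^2\le b^2\prod_j\Big|\frac{z-\bar\lambda_j}{1-\lambda_jz}\Big|^2=b^2\prod_j\Big(1+\frac{(|z|^2-1)(1-|\lambda_j|^2)}{|1-\lambda_jz|^2}\Big).\tag{10}$$

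For an interval $I$ with length $\ell$ and center $\omega_I$, put
$$d_j=|1-\lambda_je^{i\omega_I}|,\qquad\beta_j(I)=\frac{\ell\,(1-|\lambda_j|+\ell)}{(d_j+\ell)^2}.$$
Call $I$ *good* if $\sum_j\beta_j(I)\le1/25$, and *bad* otherwise. We have
$$d_j\gtrsim1-|\lambda_j|+\operatorname{dist}(\omega_I+\arg\lambda_j,\,2\pi\mathbb Z).$$
Hence $\sum_I\beta_j(I)\lesssim1$ over the intervals of one level. So each level has $O(m)$ bad intervals.

If $I$ is good, then $d_j\ge4\ell$ for all $j$, and in particular $\ell\le1/2$. Let $z=e^{i\zeta}$ with $\zeta\in\mathbb C$ and $|\zeta-\omega_I|\le\ell$. Then
$$|1-\lambda_jz|\ge d_j-2\ell\ge\tfrac25(d_j+\ell),\qquad|z|^2-1\le4\ell.$$
The $j$-th factor in (10) is thus at most $1+50\beta_j(I)$. So $G_k(e^{i\zeta})$ is analytic and bounded by $eb$ on this disc. Its Taylor polynomial of degree less than $r$ has error at most $2eb\,2^{-r}$ on $I$. If instead $I$ is at the finest level, the same conclusion holds for $F(e^{i\zeta})$ itself, since it is bounded by $be^{L\ell}\le eb$ on the disc.

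Starting from $[0,2\pi)$, bisect every bad interval until a good interval or the finest level is reached. Let $\mathcal S$ consist of $V_{[0,2\pi)}$ and the blocks of the $O(m\log L)$ bisected intervals. These blocks span the sum of the spaces $V_I$ over the terminal intervals.

By (4), $\sum_jw_j=K'_{00}\le18$. So $U\rho_*$ is within $O(b2^{-r})$ of this span. By Cauchy–Schwarz, $\Omega_{\mathcal S^c}(\rho_*)\lesssim\sqrt L\,b2^{-r}$, which is at most $\varepsilon$ when $c_0$ is large. ∎

*Proof of the risk bound.* This is the standard group Lasso argument. Regard $U$ as a real linear map, and put $g=U(K')^+x$. By (4), $g$ is Gaussian with covariance at most $I$, and $u\cdot x=Uu\cdot g$. Hence $|u\cdot x|\le\Omega(u)\max_k|P_kg|$. This maximum is $O(\sqrt r)$ in expectation, and also with probability $1-\delta/4$.

Given $\xi$, the vector $\sum_i\xi_ix_i$ has the law of $|\xi|x$. Also $|\xi|\le2\sqrt n$ with probability at least $1-e^{-n/2}$. So for large $c_2$ and $c_3$, with probability at least $1-\delta/2$,
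$$\frac{2\sigma}n\Big|\sum_i\xi_i\,u\cdot x_i\Big|\le\frac\gamma2\,\Omega(u)\quad\text{for all }u.$$
The set $\{\|u\|_K=1,\ \Omega(u)\le40\sqrt s\}$ has width $\lesssim\sqrt{sr}$. By Lemma 1, $\|u\|_n\ge1/2$ on this set with probability at least $1-\delta/2$.

Work on both events, and let $u=\hat\rho-\rho_*$. We may assume $\|u\|_K\ge\varepsilon$. Since $|u|\le2b$, (4) gives $|Uu|\le3\|u\|_K+6\varepsilon\le9\|u\|_K$. Optimality in (5) and Lemma 6 give
$$\|u\|_n^2\le\tfrac\gamma2\Omega(u)+\gamma\big(\Omega_{\mathcal S}(u)-\Omega_{\mathcal S^c}(u)+2\varepsilon\big).$$
Since $\Omega_{\mathcal S}(u)\le\sqrt s\,|Uu|$, it follows that
$$\|u\|_n^2+\tfrac\gamma2\Omega(u)\le2\gamma\,\Omega_{\mathcal S}(u)+2\gamma\varepsilon\le20\gamma\sqrt s\,\|u\|_K.$$
In particular $\Omega(u)\le40\sqrt s\|u\|_K$, so $\|u\|_n\ge\|u\|_K/2$. Therefore $\|u\|_K\le80\gamma\sqrt s$, which is the claim. ∎

*Proof of the statement on unknown $K$.* Let $\eta=(\varepsilon/b)^2$ and $K_0=K+\eta I$. Let $\nu$ be a spectral measure on $[0,2\pi)$ for the sequences of length $2L$, and put $e_\omega=(e^{i\omega t})_{t<L}$. From one such sequence, form the matrix $X$ with rows
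$$L^{-1/2}(x_t,\dots,x_{t+L-1})K_0^{-1/2},\qquad 0\le t<L.$$
With $q(\omega)=e_\omega^*K_0^{-1}e_\omega$, we have
$$\mathbb EX^\top X=K_0^{-1/2}KK_0^{-1/2}\preceq I,\qquad\mathbb EXX^\top=\frac1L\int e_\omega e_\omega^*\,q(\omega)\,\nu(d\omega).$$

For an interval $I$ of length $2\pi/L$, put $K_I=\int_Ie_\omega e_\omega^*\,d\nu\preceq K$. By Taylor expansion, the vectors $e_\omega$ with $\omega\in I$ lie within $O(\sqrt L2^{-r})$ of a space of dimension $r$. So the eigenvalues of $K_I$ beyond the first $r$ sum to at most $\eta$. Hence
$$\int_Iq\,d\nu\le\operatorname{tr}\big((K_I+\eta)^{-1}K_I\big)\le r+1.$$
Over a partition into such intervals, the large sieve inequality states that $\sum_I\max_{\omega\in I}|e_\omega^*v|^2\lesssim L|v|^2$. It follows that $\|\mathbb EXX^\top\|\lesssim r$.

The tail bound for matrix Gaussian series (Tropp, 2015, Theorem 4.1.1) now gives $\mathbb P(\|X\|^2>crt)\le2Le^{-t}$. Truncate $X^\top X$ at a large multiple of $r^2$. This changes its mean by at most $1/4$ in norm. With probability at least $1-\delta/2$, it affects none of the $O(r^3)$ samples. By the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1), the average of $n'$ truncated copies is within $1/4$ of its mean, except with probability $2Le^{-cn'/r^2}$. This is at most $\delta/2$ for a suitable $n'=O(r^3)$.

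Let $\tilde K$ be $\eta I$ plus the empirical second moment matrix of all these windows. We have shown that $K_0/2\preceq\tilde K\preceq3K_0/2$ with probability at least $1-\delta$. Find a Toeplitz matrix $K'$ with $2\tilde K\preceq K'\preceq6\tilde K$. This semidefinite program is feasible, since $3K_0$ is a solution. Every solution satisfies $K_0\preceq K'\preceq9K_0$, which implies (4). ∎
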